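\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\sof}{\operatorname{sof}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
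\newcommand{\cW}{\mathcal{W}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\CPC}{\mathsf{C}_{\mathrm{PC}}}

\begin{document}
\title{The Capacity of Private Nonlinear Computation Is Uncomputable for Three Candidate Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private computation (PC), a user retrieves one of $\mu$ functions of messages replicated on $n$ noncolluding databases and hides the choice from each database. For $\mu=2$ the capacity is a closed expression in the joint entropies of the functions. We prove that for $\mu=3$ no algorithm can approximate the capacity to a prescribed accuracy, when $n$ and the function tables are given as input. This holds even if two of the functions are independent and uniformly distributed. For a family of such instances, we find exactly how far the entropy of the third function may exceed that of the other two, to first order in $1/n$, before the download cost rises. The threshold is an optimum over tuples of permutations, and it can encode the sofic value of any subgroup test. For all large $n$, we also obtain three functions for which the known outer bound is not tight, and two triples of functions with equal joint entropies and different capacities.
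\end{abstract}

\section{Introduction}

Private information retrieval (PIR) \cite{CGKS} allows a user to download a message without telling any database which one. Sun and Jafar \cite{SJ17} found its capacity for independent messages stored on replicated noncolluding databases. In private computation (PC) the user instead wants one of $\mu$ candidate functions of the messages, so the objects on offer are dependent. For linear combinations the capacity equals that of PIR \cite{SJ19,MM18}.

Less is known about nonlinear functions. Sun and Jafar \cite[Sec.~VII]{SJ19} solved the case $\mu=2$ and posed $\mu\ge3$ as the next problem. Chen, Wang, and Jafar \cite{CWJ} proved an outer bound in terms of joint entropies. Obead, Lin, Rosnes, and Kliewer \cite{OLRK} gave a scheme for arbitrary functions, which meets this bound when the candidates are the messages and one further function. They asked for a scheme that meets it in general \cite[Sec.~IV]{OLRK}. For monomials, the bound is approached as the field grows, under a condition on the characteristic \cite{YLR}.

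For $\mu=3$, the scheme of \cite{OLRK} is optimal whenever the two functions of largest entropy are independent. In this work we take two independent functions $Y,Z$ of $k$ bits each, and a third function $X$ whose entropy is slightly larger, namely about $k+\lambda/n$. For a family of such instances we prove matching converse and achievability results: as $n\to\infty$, the download cost is $k+k/n+o(1/n)$ if and only if $\lambda$ is at most a threshold $\lambda^*$ (Theorems~\ref{thm:conv} and~\ref{thm:ach}). This answers the question of \cite{OLRK} in the negative, and it shows that joint entropies do not determine the capacity (Corollary~\ref{cor:outer}). Our main result is that no computable expression can replace the outer bound, because the capacity for $\mu=3$ is uncomputable (Theorem~\ref{thm:main}). The number of databases is part of the input in this statement.

The source of undecidability is the theorem of Bowen, Chapman, Lubotzky, and Vidick on subgroup tests \cite{BCLV,BCV}. Undecidability is known for network coding \cite{Li}, and recent preprints treat the uncomputability of quantum capacity \cite{Quantum} and of Gaussian network capacity \cite{Gauss}. The work \cite{Quantum} also differentiates entropies of two randomly masked strings, as we do in the first step of Lemma~\ref{lem:rigid}. We use no result of these three papers. With three candidates, two difficulties have to be overcome. First, the databases know the random masks inside $X$ and could adapt to them. We exclude this by a random walk on queries, which the privacy condition makes possible. Second, the one function $X$ must both force a permutation structure on the answers and evaluate it. For this we prove a stability result whose error is linear in the information deficit.

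\section{Preliminaries}

\subsection{Notation}

Let $[a]=\{1,\dots,a\}$. Entropies are in bits. A boldface letter such as $\bX$ stands for $L$ independent copies of $X$, indexed by \emph{positions}. A random set has \emph{density} $x$ if it contains each element independently with probability $x$. We write $S+i$ and $S-i$ for adding and removing an element, and $\langle\cdot\rangle$ for a span over $\F_2$, where sets are identified with their indicator vectors.

The entropy of a $\pm1$ variable with mean $m$ is denoted by $h(m)$, and
\begin{equation}\label{eq:iota}
\iota(m)=1-h(m)=\sum_{r\ge1}c_rm^{2r},\qquad c_r=\frac1{2r(2r-1)\ln2},\qquad\sum_{r\ge1}c_r=1 .
\end{equation}
In particular $m^2/2\le\iota(m)\le m^2$.

\subsection{Problem Statement}

We use the model of \cite{OLRK}. Each of $n\ge2$ noncolluding databases stores $f$ independent messages, each uniform on $\F_q^L$. Candidate functions $\phi^{(1)},\dots,\phi^{(\mu)}\colon\F_q^f\to\F_q$, applied at every position, give $\bX^{(1)},\dots,\bX^{(\mu)}$. A user with demand $v$ sends discrete queries $Q_1,\dots,Q_n$, independent of the messages. Database $j$ returns an answer $A_j$ determined by $Q_j$ and the messages. A protocol must satisfy
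\begin{align*}
&\text{[Privacy]}&&\text{the law of each $Q_j$ does not depend on $v$,}\\
&\text{[Recovery]}&&H(\bX^{(v)}\mid A_1,\dots,A_n,Q_1,\dots,Q_n)=o(L).
\end{align*}
Its expected download $\sD$ is at least $\sum_jH(A_j|Q_j)$.

\begin{definition}
The optimal download cost $\sD^*$ is the infimum of the limits of $\sD/L$ over sequences of protocols with $L\to\infty$. The PC capacity is $\CPC=\min_vH(X^{(v)})/\sD^*$.
\end{definition}

The outer bound of \cite{CWJ}, \cite[Thm.~1]{OLRK}, maximized over the orderings of the functions, reads
\begin{equation}\label{eq:outer}
\sD^*\ge\sD_{\mathrm{out}}=\max_{\text{orderings}}\ \sum_{v=1}^\mu n^{1-v}H\bigl(X^{(v)}\mid X^{(1)},\dots,X^{(v-1)}\bigr).
\end{equation}

\subsection{Cited Results}

A \emph{subgroup test} $\cT$ consists of a finite set of generators and a rational distribution on finitely many challenges. A challenge lists finitely many words in the generators and their inverses. Given an action of the free group on a finite set and a point of that set, it accepts or rejects according to which of its words fix the point. The \emph{sofic value} $\sof(\cT)$ is the supremum, over all finite actions, of the probability that a random challenge accepts a uniform point.

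\begin{fact}[\cite{BCLV,BCV}]\label{fact:sof}
No algorithm, given $\cT$ and a rational $\epsilon>0$, computes $\sof(\cT)$ to within $\epsilon$.
\end{fact}

\begin{fact}[{Biased FKN theorem \cite{FKN}, \cite[Thm.~2]{Nayar}}]\label{fact:fkn}
Fix $\alpha\in(0,1/2)$. If a Boolean function of a set of density $\alpha$ has Fourier weight $B$ above level one, then it differs from some Boolean function of at most one coordinate with probability $O(B)$. The constant depends only on $\alpha$.
\end{fact}

\begin{fact}[Marton \cite{Marton}]\label{fact:marton}
A law $\nu$ on strings of length $L$ and a product law $\nu_0$ can be coupled so that the expected number of differing letters is at most $\sqrt{L\,D(\nu\|\nu_0)}$.
\end{fact}

\section{A Converse Bound and an Achievable Scheme}

We first describe the candidate functions and the threshold $\lambda^*$. We then state the results and give the achievable scheme.

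\subsection{Candidate Functions}

Let $Y$ and $Z$ be independent and uniform on $\F_2^k$. We call them the two \emph{sides}, and we say that the $s$-th bit of either has \emph{type} $s$. Fix a simple graph $\Gamma$ on $[k]$. Its edges, called \emph{links}, are divided into $Y$-links and $Z$-links, and the links of each side are required to connect $[k]$. Put $p=1/16$. For a small $t\ge0$ put $\theta=t^3$.

\begin{definition}\label{def:obs}
A \emph{$t$-observation} makes the following three independent random choices, independently on the two sides and with dyadic probabilities.
\begin{itemize}
\item Each bit is \emph{pinned}, independently, with probability $p$.
\item Each bit is \emph{marked}, independently, with probability $st$, where $s$ is its type.
\item A random set of the links of that side is \emph{open}. Each link is open with probability $\theta$, and any $r$ given links are all open with probability at most $(2\theta)^r$.
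\end{itemize}
The \emph{state} $\Theta$ consists of these choices and an independent \emph{pad} with a dyadic law on $\F_2^{2k}$. The function $X$ consists of $\Theta$, the values of the pinned and marked bits, and the sum of the two bits of each open link.
\end{definition}

For $q$ a large power of two, $X,Y,Z$ are candidate functions of $f=3$ messages. Indeed, $Y$ and $Z$ are $k$ bits of the first two messages, and $\Theta$ is a function of the third. The pad serves only to adjust $H(X)$. Without it, $H(X)$ tends to $2k(h(7/8)+p)<0.81k$ as $t\to0$. So for small $t$ the pad can place $H(X)$ in any open subinterval of $[k,2k]$.

Now take $L$ positions. A \emph{matching} $\pi$ is a set of disjoint \emph{edges}, each joining a bit of $\bY$ to a bit of $\bZ$. Let $\cO$ be the random space spanned by the pinned bits, the marked bits, and the open links, and define
\[
\val(\pi)=\E\dim\bigl(\cO\cap\langle\pi\rangle\bigr).
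\]
This is the mutual information between $\bX$ and the sums along the edges of $\pi$. A matching is \emph{full} if it covers all bits and preserves types. A full matching is therefore a tuple $\sigma=(\sigma_1,\dots,\sigma_k)$ of permutations of $[L]$. We set
\begin{equation}\label{eq:lambda}
\lambda^*=\sup_{L}\ \max_{\sigma\text{ full}}\ \val(\sigma)/L\ \in[0,k].
\end{equation}

\subsection{Converse Bound}

\begin{theorem}\label{thm:conv}
For each $\Gamma$ there is $t_0>0$ with the following property. Fix a $t$-observation with $t\le t_0$, and let $\lambda>\lambda^*$. Then there is $\delta>0$ such that, for all large $n$ and every pad with $H(X)\ge k+\lambda/n$,
\[
\sD^*\ge k+\frac{k+\delta}{n}.
\]
\end{theorem}

The proof is in Section~\ref{sec:conv}.

\subsection{Achievability and Uncomputability}

\begin{theorem}\label{thm:ach}
For every $t$-observation and every $n\ge2$, if $H(X)\le k+\lambda^*/n+1/n^2$, then
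\[
\sD^*\le k+\frac kn+\frac{6k}{n^2}.
\]
\end{theorem}

In Section~\ref{sec:sofic} we combine the two theorems with Fact~\ref{fact:sof} to obtain the main result.

\begin{theorem}\label{thm:main}
No algorithm, given $n$, $q$, the tables of three functions $\F_q^3\to\F_q$, and a rational $\epsilon>0$, computes $\CPC$ to within $\epsilon$. Moreover, the true statements $\CPC<\mathsf R$ about these instances, with $\mathsf R$ rational, are not recursively enumerable. Both claims hold when $q$ is a power of two and two of the functions are independent and uniform on their ranges.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} excludes every characterization for general $n$ that can be evaluated numerically. An example is a single-letter formula whose auxiliary alphabets have computably bounded sizes. It also shows that no sound, effectively axiomatized proof system yields all valid strict outer bounds.
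\end{remark}

\subsection{Achievable Scheme for Theorem~\ref{thm:ach}}\label{sec:scheme}

The queries use a null segment, as in \cite{TSC}, and the answers add compressed segments, as in \cite{OLRK}. Fix $\epsilon>0$ and a full matching $\sigma$ on $L_0$ positions with $\val(\sigma)\ge(\lambda^*-\epsilon)L_0$. By taking disjoint copies we can make $L_0$ arbitrarily large.

One round uses $n-1$ segments of $L_0$ positions. For $i\in[n-1]$, let $x_i$ be an almost lossless encoding of the $i$-th segment of $\bX$, of rate $H(X)+\epsilon$. Let $y_i$ and $z_i$ be the $i$-th segments of $\bY$ and $\bZ$, with their bits indexed by the edges of $\sigma$. Put $x_0=y_0=z_0=0$, and extend all these strings by zeros to a common length. A query is a triple $(i,j,l)\in\{0,\dots,n-1\}^3$, and its answer is $x_i+y_j+z_l$. The index belonging to the desired function runs over all $n$ values across the databases, in a uniformly random order. The other two indices are independent, uniform, and common to all databases.

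We run many independent rounds, and each database sends only a hash of its answers.

\subsubsection{Recovery and Privacy}
Each query is uniform, whatever the demand. Subtracting the answer whose desired index is $0$ from the other answers gives all desired segments. The decompression error vanishes as $L_0\to\infty$.

It remains to recover the answers from the hashes. Let $Q$ denote all queries of a round. The databases are exchangeable, so $H(A_{\mathcal B}|A_{[n]\setminus\mathcal B},Q)\le\frac{|\mathcal B|}{n}H(A_{[n]}|Q)$ for every $\mathcal B\subseteq[n]$. By the Slepian--Wolf theorem \cite{SW}, hashes of equal rates suffice once their total rate exceeds $H(A_{[n]}|Q)$ for each demand. By the union bound, one choice of hash functions serves all three demands.

\subsubsection{Achievable Rate}
Given the desired function, all answers of a round are determined by the common sum of the two undesired terms. For the demand $X$ this sum is $y_j+z_l$. Its entropy given $\bX$ is $kL_0-\val(\sigma)$ when $j,l\ne0$, and at most $kL_0$ otherwise. Letting $\epsilon\to0$, the cost per position is at most
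\[
H(X)+\frac{k-(1-1/n)^2\lambda^*}{n-1}\le k+\frac k{n-1}+\frac{k+1}{n^2}.
\]
For the demands $Y$ and $Z$ it is at most $k+\max\{k,H(X)\}/(n-1)$. Both bounds are at most $k+k/n+6k/n^2$. \hfill$\blacksquare$

\section{Proof of the Converse Bound}\label{sec:conv}

We turn an efficient protocol into a random variable $V$ that is independent of the states. We then show that $V$ behaves like the edge sums of a matching, and we bound the value of that matching. Implied constants in this section depend only on $\Gamma$. Put $N=kL$ and, for $\kappa\in(0,1)$, put $K=\kappa N$.

\subsection{A Random Walk on Queries}

Call a discrete random variable $V$ \emph{$(\kappa,\Delta)$-admissible} if
\begin{equation}\label{eq:adm}
I(V;\bY,U)\le\kappa I(\bZ;U)+\Delta
\end{equation}
for every $U$ generated from $\bZ$ with fresh randomness, and the same holds with $\bY$ and $\bZ$ exchanged.

\begin{lemma}\label{lem:walk}
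Suppose that the conclusion of Theorem~\ref{thm:conv} fails for $\lambda$. Then for every $\kappa$ there are $L$ and a $(\kappa,\Delta_0)$-admissible $V$, with $\Delta_0=3\kappa^2N$, such that $(V,\bY,\bZ)$ is independent of the states and $I(V;\bX)\ge\kappa\lambda L-\Delta_0$.
\end{lemma}

\begin{IEEEproof}
Along some sequence $n\to\infty$ there are pads with $H(X)\ge k+\lambda/n$ and protocols with $\sD/L\le k+(k+o(1))/n$ whose recovery equivocation is at most $L/n^2$. In this proof $o(\cdot)$ refers to that sequence.

Start from $(j,Q_j)$ with $j$ uniform. A \emph{step with demand $v$} draws a query tuple for the demand $v$, conditioned on its $j$-th entry being the current query. It then moves to $(j',Q_{j'})$ with a fresh uniform $j'$. By privacy, each step preserves the law of $(j,Q_j)$. Its tuple has the law prescribed by the protocol, and $j,j'$ are uniform and independent of the tuple.

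Let $r=\lceil\kappa n\rceil$ and take $2r$ steps, with demand $Y$ at odd steps and $Z$ at even steps. Let $A^0,\dots,A^{2r}$ be the answers to the visited queries, all computed from the same messages. Entropies of answers below are conditioned on the randomness $\Omega$ of the walk.

For every demand $v$, recovery gives $H(A_{[n]}|\bX^{(v)})\le\sD-LH(X^{(v)})+L/n^2$. Hence
\begin{equation}\label{eq:single}
H(A^s)\le kL/n+o(L/n),\qquad H(A^s|\bX)\le(k-\lambda)L/n+o(L/n).
\end{equation}
For the demand $Y$ it gives $H(A_{[n]}|\bY)\le kL/n+o(L/n)$. On the other hand, $H(A^s|\bY)\ge kL/n-o(L/n)$, because the $n$ answers for the demand $Z$ reveal $\bZ$. So at an odd step both $H(A^s|A^{s-1},\bY)$ and $H(A^{s-1}|A^s,\bY)$ are $o(L/n)$. The same holds with $\bZ$ at even steps. Thus $\bA=(A^2,A^4,\dots,A^{2r})$ satisfies
\begin{equation}\label{eq:small}
H(\bA|\bY,\bZ)\le H(A^0)+2r\cdot o(L/n)=o(L).
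\end{equation}

Let $U$ be generated from $\bZ$. At an even step, $A^s$ is a uniformly chosen member of a tuple of answers that reveals $\bZ$. Therefore
\[
H(A^s|A^0,\dots,A^{s-1},\bY,U)\ge\frac1n\bigl(H(\bZ|U)-H(A^0,\dots,A^{s-1})-L/n^2\bigr).
\]
Summing over even $s$ and using \eqref{eq:single} gives
\begin{equation}\label{eq:lower}
H(\bA|\bY,U)\ge\kappa H(\bZ|U)-2\kappa^2N-o(L).
\end{equation}
The odd steps give the same bound for $(A^1,A^3,\dots,A^{2r-1})$ with $\bY$ and $\bZ$ exchanged. This tuple has entropy $o(L)$ given $(\bA,\bZ)$, so that bound also holds for $\bA$. Since $H(\bA)\le K+o(L)$, the variable $V=(\Omega,\bA)$ is $(\kappa,\Delta_0)$-admissible for large $n$. By \eqref{eq:single} and \eqref{eq:lower}, $I(V;\bX)\ge\kappa\lambda L-2\kappa^2N-o(L)$.

By \eqref{eq:small}, the mutual information between the states and $(V,\bY,\bZ)$ is $o(L)$. Apply Fact~\ref{fact:marton} conditionally on $(V,\bY,\bZ)$. It gives new states, independent of this triple, which differ from the old ones at $o(L)$ positions on average. The alphabet of $X$ is fixed, so by Fano's inequality the replacement changes $H(\bX|V)$ by $o(L)$. It does not change $H(\bX)$.
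\end{IEEEproof}

\subsection{Extracting a Matching}

Write the bits of $\bY$ and $\bZ$ as signs $z_i$, $i\in\cI$, and $z_j$, $j\in\cJ$, respectively. Let $S\subseteq\cI$ and $T\subseteq\cJ$ be independent sets of densities $x$ and $y$, and put
\[
F(x,y)=\E\,I(V;z_{S\cup T}).
\]
All such random sets are independent of $(z,V)$ and are always conditioned on. When $x=y=p$, we regard $P=S\cup T$ as the set of pinned bits and write $\cF=(V,P,z_P)$. The \emph{counts} of a matching are the $2k$ numbers of matched bits of each side and type.

\begin{lemma}\label{lem:rigid}
Let $V$ be $(\kappa,\Delta)$-admissible with $F(p,p)\ge p^2K-\Delta$. Then there are a random matching $\pi$, with $(z,V,\pi)$ independent of $P$, and a family $\cC$ of singletons and pairs of unpinned bits, determined by $\cF$, such that:
\begin{enumerate}
\item[(i)] each count of $\pi$ has mean $\kappa L+O(\Delta)$;
\item[(ii)] the expected number of edges $e\in\pi$ with $\emptyset\ne e\setminus P\notin\cC$ is $O(\Delta)$;
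\item[(iii)] $\E\sum_{C\in\cC}h\bigl(\E[\prod_{i\in C}z_i\mid\cF]\bigr)=O(\Delta)$.
\end{enumerate}
\end{lemma}

Step 1 below uses the pinning method \cite{Montanari}, and Step 2 uses the spectral argument for intersecting families \cite{Friedgut}. Steps 2--4 construct the matching with an error $O(\Delta')$ for some $\Delta'\ge\Delta$. Step 5 then uses this matching to prove $\Delta'=O(\Delta)$.

\begin{IEEEproof}
\emph{Step 1: bits are nearly determined or nearly uniform.}
The bits are independent, so $I(V;z_{\mathcal B})$ is supermodular in $\mathcal B$, and $F$ is convex in each variable. By \eqref{eq:adm}, $F(1,0),F(0,1)\le\Delta$ and $F(1,1)\le K+\Delta$. Hence
\begin{equation}\label{eq:Fupper}
F(x,y)\le xyK+\Delta .
\end{equation}
The slack in \eqref{eq:Fupper} is nonnegative, concave in each variable, and at most $2\Delta$ at $(p,p)$. It is therefore at most $2\Delta/p^2$ everywhere, and its $y$-derivative is $O(\Delta)$ for $y\in[p,1-p]$. For any bit $j$ put $m_j=\E[z_j|V,z_{(S\cup T)-j}]$. Then
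\begin{equation}\label{eq:F}
F(x,y)=xyK+O(\Delta),\qquad \E\sum_{j\in\cJ}\iota(m_j)=\partial_yF=xK+O(\Delta),
\end{equation}
where the second estimate requires $y\in[p,1-p]$. The same holds with the sides exchanged. From now on $y=p$, and we write $m_j(S)$ to show the dependence on $S$.

Fix numbers $\rho_j\in[0,1]$. Let $U$ consist of $T$, $z_T$, and an independent noisy copy of each $z_j$, $j\in\cJ\setminus T$, with correlation $\rho_j$. Supermodularity, convexity in $x$, and \eqref{eq:adm} give
\[
F(x,p)+(1-p)\E\sum_j\iota(\rho_jm_j)\le\E\,I(V;z_S,U)\le x\kappa\Bigl(pN+(1-p)\sum_j\iota(\rho_j)\Bigr)+\Delta .
\]
Consequently,
\begin{equation}\label{eq:noise}
\E\sum_j\iota(\rho_jm_j)\le x\kappa\sum_j\iota(\rho_j)+O(\Delta).
\end{equation}
By \eqref{eq:iota},
\[
\iota(m/2)-\iota(1/2)\iota(m)=\sum_{r<s}c_rc_s(4^{-r}-4^{-s})(m^{2r}-m^{2s})\ge\tfrac3{16}c_1\bigl(m^2-\iota(m)\bigr).
\]
The function $m^2-\iota(m)$ is positive for $0<|m|<1$. Its ratio to $m^2$ tends to $1-c_1>0$ at $0$, and its ratio to $h(m)$ tends to $1$ at $\pm1$. Call a bit $j$ \emph{known} if $|m_j|\ge1/2$, and let $u_j=u_j(S)$ be the indicator of this event. Taking $\rho_j=1/2$ in \eqref{eq:noise} and using \eqref{eq:F}, we get
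\begin{equation}\label{eq:bool}
\E\sum_j\bigl[(1-u_j)m_j^2+u_jh(m_j)\bigr]=O(\Delta).
\end{equation}
Since $1-m^2\le h(m)$, it follows that
\begin{equation}\label{eq:round}
\E\sum_ju_j=xK+O(\Delta),\qquad\E\sum_j(m_j-u_jz_j)^2=O(\Delta),
\end{equation}
and that on average $O(\Delta)$ known bits have $\sgn m_j\ne z_j$. Further conditioning lowers the expected conditional variance, so for a random set $S^+\supseteq S$,
\begin{equation}\label{eq:mono}
\E\sum_ju_j(S)\bigl(1-u_j(S^+)\bigr)=O(\Delta).
\end{equation}
Finally, let $x=p$. The total correlation of the unpinned bits of $\cJ$ given $\cF$ is the sum of their entropies minus their joint entropy. Its mean is
\begin{equation}\label{eq:tc}
F(p,1)-F(p,p)-(1-p)\partial_yF(p,p)=O(\Delta).
\end{equation}
By symmetry, \eqref{eq:bool} and \eqref{eq:tc} also hold for $\cI$ when $x=y=p$.

\emph{Step 2: a known bit depends on a single pin.}
Let $\alpha=p/2$. Draw disjoint sets $S_1,S_2\subseteq\cI$ of density $\alpha$, independently across elements, and put
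\[
\Delta'=\Delta+\E\sum_{j\in\cJ}u_j(S_1)u_j(S_2).
\]
Fix $(z,V,T)$ and regard $u_j$ as a Boolean function of a set of density $\alpha$. Let $\nu_j$ be its mean and $B_j$ its Fourier weight above level one. In the expectation of $u_j(S_1)u_j(S_2)$, the weight at level $r$ is multiplied by $(-\gamma)^r$, where $\gamma=\alpha/(1-\alpha)$. So this expectation is at least
\[
\nu_j^2-\gamma(\nu_j-\nu_j^2)+(\gamma-\gamma^3)B_j=\frac{\nu_j(\nu_j-\alpha)}{1-\alpha}+(\gamma-\gamma^3)B_j .
\]
With $w_j=u_j(\cI)\in\{0,1\}$ we have
\[
(\nu_j-\alpha w_j)^2=\nu_j(\nu_j-\alpha)+2\alpha\nu_j(1-w_j)+\alpha(\alpha w_j-\nu_j).
\]
The last two terms have expected sum $O(\Delta)$, by \eqref{eq:mono} and \eqref{eq:round}. Thus $\E\sum_j[(\nu_j-\alpha w_j)^2+B_j]=O(\Delta')$.

If $w_j=1$, Fact~\ref{fact:fkn} gives an index $\pi_Z(j)\in\cI$ such that $u_j(S)\ne\one\{\pi_Z(j)\in S\}$ with probability $O((\nu_j-\alpha)^2+B_j)$. Indeed, the other Boolean functions of one coordinate have means $0$, $1-\alpha$, and $1$. If $w_j=0$, leave $\pi_Z(j)$ undefined and read the indicator as $0$. We choose $\pi_Z(j)$ as a function of $(z,V,T-j)$. For $S$ of density $\alpha$ we obtain
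\begin{equation}\label{eq:dict}
\E\sum_j\bigl|u_j(S)-\one\{\pi_Z(j)\in S\}\bigr|=O(\Delta').
\end{equation}

From now on $S$ has density $p$, and \emph{few} means $O(\Delta')$ in expectation. Estimate \eqref{eq:dict} holds for this $S$ too. To see it, apply \eqref{eq:dict} and \eqref{eq:mono} to a uniformly random subset $S^-\subseteq S$. They show that few $j$ have $\pi_Z(j)\in S$ and $u_j(S)=0$. The two indicators have the same expected sum up to $O(\Delta)$, so the opposite event also holds for few $j$.

\emph{Step 3: identifying that pin.}
Let $\hat m_j=u_j\sgn m_j$. Define $o_j(S)=(i,\varepsilon)$, with $i\in S$ and $\varepsilon=\pm1$, if $\hat m_j(S^-)=\varepsilon\one\{i\in S^-\}$ for more than $3/4$ of the subsets $S^-\subseteq S$. If there is no such pair, put $o_j(S)=\bot$. These signed indicators and the zero function differ pairwise on at least half of the subsets, so the pair is unique. The \emph{correct} value is $(\pi_Z(j),z_j)$ if $\pi_Z(j)\in S$, and $\bot$ otherwise. By \eqref{eq:dict} for $S^-$, the bound on wrong signs, and Markov's inequality, few values $o_j(S)$ are incorrect.

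For unpinned $i\in\cI$, $j\in\cJ$, and $a=\pm1$, put $\tau_{ij}(a)=\varepsilon$ if the value $z_i=a$ would give $o_j(S+i)=(i,\varepsilon)$. Otherwise, or if that value is impossible, put $\tau_{ij}(a)=0$. The tables $\tau_{ij}$ are determined by $\cF$. For any function $\varphi$,
\begin{equation}\label{eq:shift}
p\,\E\sum_{i\notin S}\varphi(i,S+i)=(1-p)\,\E\sum_{i\in S}\varphi(i,S).
\end{equation}
An incorrect $o_j$ concerns at most two indices $i$, namely the one it names and $\pi_Z(j)$. Hence \eqref{eq:shift} shows that few unpinned $j$ violate
\begin{equation}\label{eq:table}
\tau_{ij}(z_i)=z_j\one\{\pi_Z(j)=i\}\quad\text{for all }i\in\cI\setminus S .
\end{equation}

\emph{Step 4: the pin and the bit agree up to a sign determined by $\cF$.}
Let $\cD$ be the set of unpinned bits that are known, or that have conditional covariance at least $1/10$ in absolute value, given $\cF$, with another unpinned bit of the same side. Take a spanning forest of the graph of such correlated pairs. By the chain rule and Pinsker's inequality, the total correlation is at least a constant times the number of forest edges. So by \eqref{eq:tc} there are $O(\Delta)$ bits of the second kind on average. With \eqref{eq:bool}, this gives $H(z_{\cD}|\cF)=O(\Delta)$.

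The sum of $I(z_j;z_{\cD\cap\cI}|\cF)$ over unpinned $j\in\cJ$ is at most this entropy plus the total correlation \eqref{eq:tc}. Put $\cJ'=\cJ\setminus(T\cup\cD)$ and $m_j'=\E[z_j|\cF,z_{\cD\cap\cI}]$. Pinsker's inequality and \eqref{eq:bool} yield $\E\sum_{j\in\cJ'}m_j'^2=O(\Delta)$. Let $\zeta_j$ be the first nonzero value among the $\tau_{ij}(z_i)$ with $i\in\cD\cap\cI$, or $0$ if there is none. By \eqref{eq:table}, the number $\beta=\E\sum_{j\in\cJ'}\zeta_j^2$ satisfies
\[
\beta\le\E\sum_{j\in\cJ'}\zeta_jz_j+O(\Delta')=\E\sum_{j\in\cJ'}\zeta_jm_j'+O(\Delta')\le O\bigl(\sqrt{\beta\Delta}+\Delta'\bigr).
\]
Thus $\beta=O(\Delta')$.

Say that $j\in\cJ'$ \emph{fails} if $\pi_Z(j)\in S$, or \eqref{eq:table} is violated, or $\zeta_j\ne0$. Few $j$ fail. Call $j\in\cJ'$ \emph{regular} if
\[
\Pr[j\text{ fails}\mid\cF]\le0.01,\qquad|m_j|\le0.01,\qquad\E\bigl[(m_j(\cI)-w_jz_j)^2\mid\cF\bigr]\le0.01^2 .
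\]
Regularity is determined by $\cF$. By \eqref{eq:bool}, \eqref{eq:round}, and Markov's inequality, few $j\in\cJ'$ are irregular.

For a regular $j$, let $\cN_j=\{i\in\cI\setminus(S\cup\cD):\tau_{ij}\not\equiv0\}$. Unless $j$ fails, $\sum_{i\in\cN_j}\tau_{ij}(z_i)=w_jz_j$, with at most one nonzero term. Given $\cF$, each $z_i$ with $i\in\cN_j$ takes each value with probability greater than $1/4$. There are three cases.
\begin{itemize}
\item Suppose $\cN_j$ contains two indices $i,i'$. Then some events $\{z_i=a\}$ and $\{z_{i'}=a'\}$ meet only when $j$ fails. So $|\operatorname{Cov}(z_i,z_{i'}|\cF)|\ge4(1/16-0.01)$, which contradicts $i\notin\cD$.
\item Suppose $\cN_j=\{i\}$. Since $\E[m_j(\cI)|\cF]=m_j$, we have $|\E[\tau_{ij}(z_i)|\cF]|\le0.04$. This forces $\tau_{ij}(a)=\varepsilon_{ij}a$ for a sign $\varepsilon_{ij}$. Unless $j$ fails, $\pi_Z(j)=i$ and $z_j=\varepsilon_{ij}z_i$.
\item Suppose $\cN_j=\emptyset$. Then $w_j=0$ unless $j$ fails. For every $i\in\cI$ this gives $|\E[z_iz_j|\cF]|=|\E[z_im_j(\cI)|\cF]|\le0.11$.
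\end{itemize}

Let $\cM$ be the set of unpinned pairs $(i,j)\in\cI\times\cJ$ with $i,j\notin\cD$ and $|\E[z_iz_j|\cF]|\ge0.98$. This definition is symmetric in the two sides. The set $\cM$ is a matching, since two neighbors of one bit would have covariance at least $0.96-1/4$ in absolute value. Let $\cM'=\cM'(S)$ consist of its pairs with $j$ regular. The three cases, together with \eqref{eq:dict} for the known $j$, show that
\begin{equation}\label{eq:agree}
\text{$\cM$, $\cM'$, and the set of unpinned pairs $(\pi_Z(j),j)$ differ in few pairs.}
\end{equation}

Let $(i,j)\in\cM'$. For either value of $z_i$, the event $z_j\ne\varepsilon_{ij}z_i$ has conditional probability at most $0.04$. Hence $u_j(S+i)=1$, and $o_j(S+i)$ names $i$. The entropy of $z_iz_j$ given $\cF$ is at most the larger of the two values of $h(m_j(S+i))$, and so at most $4\E[h(m_j(S+i))|\cF]$. Each $o_j$ names at most one index. Therefore \eqref{eq:shift} and \eqref{eq:bool} give
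\begin{equation}\label{eq:edge}
\E\sum_{(i,j)\in\cM'}h\bigl(\E[z_iz_j|\cF]\bigr)=O(\Delta).
\end{equation}
Note that the error here is $O(\Delta)$, and not merely $O(\Delta')$.

\emph{Step 5: $\Delta'=O(\Delta)$.}
Draw $S_1$ of density $\alpha$ disjoint from $S$, independently across elements, and take $S_2=S^-$. The value $u_j$ does not depend on whether $j\in T$. So by \eqref{eq:mono},
\begin{equation}\label{eq:boot}
\Delta'\le O(\Delta)+\frac1{1-p}\,\E\sum_{j\in\cJ\setminus T}u_j(S_1)u_j(S).
\end{equation}
Call $j\in\cJ\setminus T$ \emph{explained} if $(i,j)\in\cM'(S-i)$ for some $i\in S$. We bound the two parts of the sum separately.

Put $v_j=\hat m_j(S)$ for unexplained $j\in\cJ\setminus T$, and $v_j=0$ otherwise. These numbers are determined by $\cF$. By \eqref{eq:dict}, \eqref{eq:shift}, and \eqref{eq:agree}, $\E\sum_jv_j^2=O(\Delta')$. Let $z^*$ be a fresh sample from the law of $z_{\cJ\setminus T}$ given $(V,z_T,z_{S_1})$. By data processing, its entropy given $\cF$ and the set $S_1$ falls short of $|\cJ\setminus T|$, on average, by at most
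\[
I(V;\bZ)+\E\,I(z_{S_1};z_S|V,z_T)\le\Delta+F(p+\alpha,p)-F(p,p)-F(\alpha,p)+F(0,p)=O(\Delta).
\]
The conditional mean of $z_j^*$ is $\E[m_j(S_1)|\cF,S_1]$. So the squares of these means have expected sum $O(\Delta)$, and the Cauchy--Schwarz inequality gives $\E\sum_jv_jm_j(S_1)=O(\sqrt{\Delta\Delta'})$. By \eqref{eq:round}, replacing $m_j(S_1)$ by $u_j(S_1)z_j$ costs $O(\sqrt{\Delta\Delta'})$. Replacing $v_jz_j$ by $|v_j|$ then costs $O(\Delta)$. Thus the unexplained $j$ contribute $O(\sqrt{\Delta\Delta'})$ to \eqref{eq:boot}.

For the explained $j$, apply \eqref{eq:shift} inside $\cI\setminus S_1$, where $S$ has density $p/(1-\alpha)$. Then apply \eqref{eq:mono} to $S_1\subseteq S^+=S\cup S_1$. Their contribution is at most $O(\Delta)$ plus a constant times the expected number of pairs $(i,j)\in\cM'(S)$ with $i\notin S_1$ and $u_j(S^+)=1$. For such a pair, $|m_i(S)|\le0.03$ and $|m_j(S^+)|\ge1/2$. Hence
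\[
|m_i(S^+)-m_i(S)|\ge1/4\qquad\text{or}\qquad\Pr[z_j\ne\varepsilon_{ij}z_i\mid V,z_{S^+\cup T}]\ge1/10 .
\]
By \eqref{eq:F} for the side $\cI$, $\E\sum_i[\iota(m_i(S^+))-\iota(m_i(S))]=O(\Delta)$. So by Pinsker's inequality the first alternative holds for $O(\Delta)$ indices $i$ on average, and each lies in at most one pair. By \eqref{eq:edge}, the second holds for $O(\Delta)$ pairs on average. Altogether $\Delta'=O(\Delta+\sqrt{\Delta\Delta'})$, and so $\Delta'=O(\Delta)$.

\emph{Step 6: the matching.}
Exchanging the sides gives a partial map $\pi_Y\colon\cI\to\cJ$, where $\pi_Y(i)$ is a function of $(z,V,S-i)$. Regard both maps as subsets of $\cI\times\cJ$. By \eqref{eq:agree}, they differ in $O(\Delta)$ unpinned pairs on average. Whether $(i,j)$ belongs to them does not depend on whether $i$ and $j$ are pinned. Hence $\E|\pi_Y\triangle\pi_Z|=O(\Delta)$.

Construct $\pi_Y'$ and $\pi_Z'$ in the same way from independent copies of $S$ and $T$, and let $\pi=\pi_Y'\cap\pi_Z'$. This is a matching. The last estimate applies to the pairs $(\pi_Y,\pi_Z')$, $(\pi_Y',\pi_Z')$, and $(\pi_Y',\pi_Z)$. So $\pi$ differs from each of $\pi_Y$ and $\pi_Z$ in $O(\Delta)$ pairs on average.

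Let $\cC$ consist of $\cM'$ and the known unpinned bits. Then (ii) follows from \eqref{eq:dict} on both sides and \eqref{eq:agree}, and (iii) follows from \eqref{eq:bool} and \eqref{eq:edge}. For (i), use \eqref{eq:noise} with $x=1$ and with $\rho_j$ the indicator of one type. With \eqref{eq:bool}, it bounds the expected sum of $w_j$ over that type by $\kappa L+O(\Delta)$. By \eqref{eq:round} the $k$ sums add up to $K+O(\Delta)$, so each equals $\kappa L+O(\Delta)$. The side $\cI$ is symmetric.
\end{IEEEproof}

\subsection{Marks and Links}

The next lemma shows that the error of Lemma~\ref{lem:rigid} enters $I(V;\bX)$ only with a factor $O(t)$.

\begin{lemma}\label{lem:probe}
In the setting of Lemma~\ref{lem:rigid}, if the states are independent of $(z,V,\pi)$, then
\[
I(V;\bX)\le F(p,p)+\E\bigl[\val(\pi)-p^2|\pi|\bigr]+O(t\Delta).
\]
\end{lemma}

\begin{IEEEproof}
Call a position \emph{active} on a side if it has a mark or an open link there. Let $R$ be the set of bits at active positions. A bit lies in $R$ with probability $O(t)$. Let $p_Y,p_Z=p+O(t)$ be the probabilities that a bit of each side lies in $P\cup R$. Conditioning on the states throughout,
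\[
I(V;\bX)=I(V;z_{P\cup R})-I(V;z_{P\cup R}|\bX).
\]
By supermodularity, the first term is convex in each of the two activation probabilities. Its corner values are $F(p,p)$, $F(1,p)$, $F(p,1)$, and $F(1,1)$. By \eqref{eq:F}, it is at most $F(p,p)+(p_Yp_Z-p^2)K+O(t\Delta)$.

For the second term, let $\cC_R$ consist of the members of $\cC$ contained in $R$, and let $\pi_R$ consist of the edges contained in $P\cup R$. Given $\bX$, the vector $z_{P\cup R}$ is uniform on an affine space of codimension $\dim\cO$. Given also $V$ and the parities of the members of $\cC_R$, it lies in an affine space of codimension $\dim(\cO+\langle\cC_R\rangle)$. By (iii), these parities have conditional entropy $O(t\Delta)$. Using (ii) as well,
\begin{align*}
I(V;z_{P\cup R}|\bX)&\ge\E\bigl[\dim(\cO+\langle\pi_R\rangle)-\dim\cO\bigr]-O(t\Delta)\\
&=p_Yp_Z\,\E|\pi|-\E\val(\pi)-O(t\Delta).
\end{align*}
The equality holds because $\cO\cap\langle\pi_R\rangle=\cO\cap\langle\pi\rangle$. Since $\E|\pi|=K+O(\Delta)$ and $p_Yp_Z-p^2=O(t)$, the claim follows.
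\end{IEEEproof}

We now expand $\val(\pi)$ in the links. A bit is \emph{seen} if it is pinned or marked. For type $s$ this has probability $p_s=p+(1-p)st$. For a set $\Lambda$ of links placed at positions, let $g(\Lambda)$ be the mean of $\dim(\cO\cap\langle\pi\rangle)$ when exactly $\Lambda$ is open. Let $\omega(\Lambda)=\sum_{\Lambda'\subseteq\Lambda}(-1)^{|\Lambda\setminus\Lambda'|}g(\Lambda')$. Then
\begin{equation}\label{eq:cluster}
\val(\pi)=\sum_\Lambda\omega(\Lambda)\Pr[\text{all links of $\Lambda$ are open}].
\end{equation}
The function $g$ is additive over the components of the graph $\pi\cup\Lambda$ on the bits. So for $\Lambda\ne\emptyset$, the weight $\omega(\Lambda)$ vanishes unless $\Lambda$ lies in one component that contains an edge of $\pi$, and it depends only on that component. One link changes $g$ by at most $1$, so $|\omega(\Lambda)|\le2^{|\Lambda|}$. Degrees are bounded, so at most $O(1)^r$ such sets of size $r$ touch a given bit. For small $t$ and fixed $r\ge1$, the terms with $|\Lambda|\ge r$ that touch a given bit therefore have absolute sum $O(\theta^r)$.

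\begin{lemma}\label{lem:match}
For small $t$ there is a linear form $\ell$ in the $2k$ counts, whose coefficients are $O(t)$ and add up to $\lambda^*-p^2k$, such that $\val(\pi)-p^2|\pi|\le\ell(\pi)$ for every matching $\pi$.
\end{lemma}

\begin{IEEEproof}
Let $d(\pi)$ be the number of edges joining different types, plus the number of positions on either side at which some but not all bits are matched. An edge between types $s$ and $s'$ contributes
\[
p_sp_{s'}=\tfrac12p_s^2+\tfrac12p_{s'}^2-\tfrac12(p_s-p_{s'})^2
\]
to $\omega(\emptyset)$. A single link between bits $i,i'$ of types $s,s'$ has weight $(p_s+\xi_i)(p_{s'}+\xi_{i'})-p_sp_{s'}$. Here $\xi_i=(1-p_s)p_{s''}$ if $i$ is matched to a bit of type $s''$, and $\xi_i=0$ if $i$ is unmatched. Replacing $s''$ by $s$ changes \eqref{eq:cluster} by $O(\theta)$ for each edge joining different types. This is absorbed by that edge's loss of order $t^2$.

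The indicators $\chi,\chi'$ that $i,i'$ are matched satisfy $\chi\chi'=\frac12(\chi+\chi'-|\chi-\chi'|)$. Since the links of each side connect $[k]$, every partly matched position has a link with $\chi\ne\chi'$. Hence, for a constant $c>0$,
\[
\val(\pi)-p^2|\pi|\le\ell_0(\pi)-c\,\theta\,d(\pi)+\Psi(\pi),
\]
with equality when $d(\pi)=0$. Here $\ell_0$ is linear in the counts with coefficients $O(t)$, and $\Psi$ collects the terms with $|\Lambda|\ge2$. Adding or deleting one edge changes $\Psi$ by $O(\theta^2)$. In particular $\psi=\sup_{\sigma\text{ full}}\Psi(\sigma)/|\sigma|$ is $O(\theta^2)$.

Now repair $\pi$. Delete the edges joining different types, and take on each side the positions that still have a matched bit. The size of each of these two sets is within $O(d(\pi))$ of the number of edges of any one type. Enlarge the smaller set to the size of the larger, and extend the edges of each type to a bijection between them. This gives a full matching on these positions after $O(d(\pi))$ changes. Thus $\Psi(\pi)\le\psi|\pi|+O(\theta^2d(\pi))$. For small $t$, the form $\ell(\pi)=\ell_0(\pi)+\psi|\pi|$ gives the required bound. Its coefficients add up to $\lambda^*-p^2k$, by the equality case and \eqref{eq:lambda}.
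\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
Suppose the conclusion fails, and take $V$ from Lemma~\ref{lem:walk}. Put $\Delta=\max\{\Delta_0,\,p^2K-F(p,p)\}$. Lemma~\ref{lem:rigid} applies with this $\Delta$. Inequality \eqref{eq:Fupper} uses only admissibility, so it holds with $\Delta_0$, and therefore $F(p,p)\le p^2K+2\Delta_0-\Delta$. Lemmas~\ref{lem:probe} and~\ref{lem:match} and property (i) give
\[
\kappa\lambda L-\Delta_0\le I(V;\bX)\le\kappa\lambda^*L+2\Delta_0-\Delta+O(t\Delta).
\]
Choose $t_0$ so that the last term is at most $\Delta$. Then $\lambda\le\lambda^*+9k\kappa$ for every $\kappa\in(0,1)$, a contradiction.
\end{IEEEproof}

\section{Discussion of the Outer Bound}

The case $t=0$, in which $X$ simply reveals random bits of $Y$ and $Z$, already settles the question of \cite[Sec.~IV]{OLRK}.

\begin{corollary}\label{cor:outer}
For all large $n$ there are three candidate functions with $\sD^*>\sD_{\mathrm{out}}$. There are also three functions with the same joint entropies as these and a strictly larger capacity.
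\end{corollary}

\begin{IEEEproof}
Take $k=16$ and $t=0$. Then $\lambda^*=p^2k=1/16$ and $I(X;Y)=I(X;Z)=1$. Choose the pad so that $0\le H(X)-16-1/n\le1/n^2$. Evaluating \eqref{eq:outer} gives $\sD_{\mathrm{out}}=16+16/n+O(n^{-2})$. Theorem~\ref{thm:conv} with $\lambda=1$ gives $\sD^*\ge16+(16+\delta)/n$.

Let $X'$ consist of $\Theta$ and the first bits of $Y$ and $Z$. The triples $(X,Y,Z)$ and $(X',Y,Z)$ have the same joint entropies. The function $X'$ determines one bit of $Y+Z$. So the scheme of Section~\ref{sec:scheme} applies to it with the identity matching and with $1$ in place of $\lambda^*$. Its cost is at most $16+16/n+96/n^2$.
\end{IEEEproof}

The bound \eqref{eq:outer} credits the user with the fraction $p$ of $Y$ that $X$ reveals. An efficient answer, however, must superimpose $Y$ and $Z$, and $X$ reveals only a fraction $p^2$ of their sum.

\section{Special Case: Functions That Encode a Subgroup Test}\label{sec:sofic}

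We now choose $\Gamma$ and the law of the open links so that $\lambda^*$ records a sofic value.

\begin{lemma}\label{lem:encode}
From a subgroup test $\cT$ one can compute a graph $\Gamma$, positive integers $M,b,B$, and a rational $t_1>0$ with the following property. For every dyadic $t\in(0,t_1]$, one can compute a $t$-observation and a rational number $\lambda_1(t)=p^2k+O(t)$ such that
\begin{equation}\label{eq:encode}
\bigl|\lambda^*-\lambda_1(t)-b\,\theta^M\sof(\cT)\bigr|\le Bt\,\theta^M .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Contract the edges of a full matching $\sigma$, and write $(s,x)$ for the edge of type $s$ at position $x$ of $\bY$. A $Y$-link $\{s,s'\}$ joins $(s,x)$ to $(s',x)$. A $Z$-link joins $(s,x)$ to $(s',\sigma_{s'}^{-1}\sigma_sx)$. We obtain an $L$-fold covering of $\Gamma$, in which every subtree has $L$ lifts. We will single out some subtrees $\cU$, called \emph{test trees}, whose set $\cE_\cU$ of links at leaves consists of $Y$-links. Let $\operatorname{fr}_\cU(\sigma)$ be the fraction of lifts in which all links of $\cE_\cU$ lie at the same position.

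\emph{Test trees.}
By inclusion--exclusion, the acceptance probability of $\cT$ equals $\gamma_\emptyset+\sum_\cW\gamma_\cW\operatorname{fix}_\cW$. Here $\cW$ runs over finitely many nonempty sets of nonempty words, the coefficients are rational, and $\operatorname{fix}_\cW$ is the fraction of points fixed by all words in $\cW$.

For each $\cW$, build a \emph{word tree} on new vertices. It has a root, one pendant $Y$-link at the root, and one path from the root for each word. This path alternates between $Y$-links and $Z$-links, begins and ends with a $Y$-link, and has one $Z$-link for each letter, in the order in which the letters act. Label the two ends of that link $(a,*)$ for a generator $a$, and $(*,a)$ for $a^{-1}$. Give the tree the coefficient $\gamma_\cU=\gamma_\cW$. If the permutation at each labelled vertex depends only on its label, then $\operatorname{fr}_\cU=\operatorname{fix}_\cW$ for the action $a\mapsto\sigma_*^{-1}\sigma_a$. Every finite action arises in this way.

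Let $M>3$ exceed the number of links of every word tree. Add one master vertex for each label, and join it to every vertex with that label by a new path of $2M+1$ $Z$-links. For each link $\{s,s'\}$ of these paths, add new pendant $Y$-links at $s$ and at $s'$. These three links form a \emph{tie}, a test tree for which $\operatorname{fr}_\cU$ is the fraction of $x$ with $\sigma_sx=\sigma_{s'}x$. Give every tie the coefficient $\gamma_\cU=\max_\cW|\gamma_\cW|$.

Replacing the permutations along one of these paths by that of its master does not decrease $\sum_\cU\gamma_\cU\operatorname{fr}_\cU$. Indeed, the fraction for one word tree changes by at most the normalized Hamming distance between the permutations at the two ends. By the triangle inequality, the fractions for the ties increase in total by at least this distance. Hence
\begin{equation}\label{eq:sup}
\sup_\sigma\sum_\cU\gamma_\cU\operatorname{fr}_\cU(\sigma)=\sof(\cT)+\gamma_0
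\end{equation}
for a computable rational $\gamma_0$.

\emph{The graph.}
The graph built so far has girth greater than $2M$. It remains to make the links of each side connected. Free groups are residually finite, so there are finite connected $4$-regular Cayley graphs of arbitrarily large girth. They are $4$-edge-connected \cite{GR} and so contain two edge-disjoint spanning trees \cite{Diestel}. Find such a graph of girth greater than $2M$, large enough that our vertices can be placed in it at mutual distances greater than $2M$. Add one spanning tree as $Y$-links and the other as $Z$-links. The resulting graph $\Gamma$ still has girth greater than $2M$.

\emph{Weights.}
Every connected $\Lambda$ in \eqref{eq:cluster} with $1\le|\Lambda|\le M$ is now a lift of a subtree $\cU$ of $\Gamma$. Its weight $\omega_t(\cU)$ is a polynomial in $t$ that does not depend on $\sigma$. For a test tree,
\begin{equation}\label{eq:weight}
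\omega_t(\cU)=\prod_{s\text{ inner}}(1-p_s)^2\prod_{s\text{ leaf}}\bigl((1-p_s)^2-1\bigr).
\end{equation}
To see this, note that $\dim(\cO\cap\langle\sigma\rangle)=|\sigma|+n_\sigma-n_\emptyset$. Here $n_\pi$ counts the components without a seen bit in the graph formed by $\pi$ and the open links. The term $n_\emptyset$ is a function of the $Y$-links plus a function of the $Z$-links. It contributes nothing to the weight, since $\cU$ has links of both kinds.

Write $n_\sigma$ as a polynomial in the indicators of open links, by summing over the possible components. The product of all indicators of $\cU$ arises exactly from the components that contain all inner vertices. Each included vertex gives a factor $(1-p_s)^2$ in expectation, and each omitted leaf gives a factor $-1$. This proves \eqref{eq:weight}. In particular $\omega_0(\cU)\ne0$.

\emph{The observation.}
Choose $b$ so that $b_\cU=b\gamma_\cU/\omega_0(\cU)$ is an integer for every test tree. Open the $Z$-links independently. Require that all links in a set $\cE$ of $Y$-links are open with probability
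\[
\theta^{|\cE|}\prod_{\cU:\ \cE_\cU\subseteq\cE}\bigl(1+b_\cU\theta^{M-|\cU|}\bigr),
\]
where the product is over test trees and $|\cU|$ counts links. By inclusion--exclusion, exactly $\cE$ is then open with probability $\theta^{|\cE|}(1+O(\theta))$. Since every $\cE_\cU$ has at least two links, this defines a $t$-observation for small $t$.

The terms of \eqref{eq:cluster} with $|\Lambda|>M$ add up to $O(\theta^{M+1}L)$. Consider a lift of a subtree $\cU'$ with $|\cU'|\le M$. Its probability is $\theta^{|\cU'|}$, times one factor $1+b_\cU\theta^{M-|\cU|}$ for each test tree whose links $\cE_\cU$ all occur in the lift at one position. By the girth condition, such a $\cU$ is contained in $\cU'$. The resulting correction is $O(\theta^{M+1})$ unless $\cU=\cU'$. Therefore, uniformly in $\sigma$ and $L$,
\[
\frac{\val(\sigma)}L=\sum_sp_s^2+\sum_{1\le|\cU'|\le M}\omega_t(\cU')\theta^{|\cU'|}+b\,\theta^M\sum_\cU\gamma_\cU\operatorname{fr}_\cU(\sigma)+O(t\theta^M).
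\]
The error comes from finitely many explicit polynomials and one geometric series, so its constant and its range of validity are computable. Taking the supremum and using \eqref{eq:sup} gives \eqref{eq:encode}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
An approximation algorithm would allow us to enumerate the true statements $\CPC<\mathsf R$. So it suffices to rule out such an enumeration. Suppose there is one. Given $\cT$ and a rational $\rho$, apply Lemma~\ref{lem:encode} and put
\[
\lambda(t)=\lambda_1(t)+b\,\theta^M\rho-Bt\,\theta^M .
\]
Search over all dyadic $t\in(0,t_1]$, all $n\ge2$, and all pads, and stop upon confirming
\begin{equation}\label{eq:search}
k<H(X)<k+\frac{\lambda(t)}n+\frac1{n^2}\qquad\text{and}\qquad\CPC<\Bigl(1+\frac1n+\frac6{n^2}\Bigr)^{-1}.
\end{equation}
Under the first condition, $\CPC=k/\sD^*$.

If $\sof(\cT)\ge\rho$, then $\lambda(t)\le\lambda^*$ for all these $t$. By Theorem~\ref{thm:ach}, the search never stops. If $\sof(\cT)<\rho$, then $\lambda^*<\lambda(t)<k$ for all small enough $t$. Fix such a $t\le t_0$. For large $n$, choose a pad with $0<H(X)-k-\lambda(t)/n<1/n^2$. By Theorem~\ref{thm:conv}, \eqref{eq:search} holds, and the search stops.

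We can thus enumerate all rational strict upper bounds on $\sof(\cT)$. Listing the finite actions gives lower bounds that converge to $\sof(\cT)$. Together they approximate it to any accuracy, which contradicts Fact~\ref{fact:sof}.
\end{IEEEproof}

\section{Conclusion}

We proved that the PC capacity for replicated noncolluding databases is uncomputable for three candidate functions, when the number of databases is part of the input. Since two functions admit a closed formula, three is the smallest number for which this can happen. For large $n$, the known outer bound can fail for three functions, and their joint entropies do not determine the capacity. Our argument lets $n$ grow, and it uses a nonlinear function with more entropy than the two independent ones. It leaves open whether the capacity is computable for a fixed $n$, or for candidate sets that contain all the stored messages.

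\begin{thebibliography}{99}
\bibitem{CGKS} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' in \emph{Proc. 36th IEEE Symp. Found. Comp. Sci.}, 1995, pp.~41--50.
\bibitem{SJ17} H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, pp.~4075--4088, 2017.
\bibitem{SJ19} H.~Sun and S.~A. Jafar, ``The capacity of private computation,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~6, pp.~3880--3897, 2019.
\bibitem{MM18} M.~Mirmohseni and M.~A. Maddah-Ali, ``Private function retrieval,'' in \emph{Proc. Iran Workshop Commun. Inf. Theory}, 2018.
\bibitem{CWJ} Z.~Chen, Z.~Wang, and S.~Jafar, ``The asymptotic capacity of private search,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2018, pp.~2122--2126.
\bibitem{OLRK} S.~A. Obead, H.-Y. Lin, E.~Rosnes, and J.~Kliewer, ``On the capacity of private nonlinear computation for replicated databases,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2019, arXiv:2307.01772.
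\bibitem{YLR} Y.~Yakimenka, H.-Y. Lin, and E.~Rosnes, ``On the capacity of private monomial computation,'' 2020, arXiv:2001.06320.
\bibitem{BCLV} L.~Bowen, M.~Chapman, A.~Lubotzky, and T.~Vidick, ``The Aldous--Lyons conjecture I: Subgroup tests,'' arXiv:2408.00110.
\bibitem{BCV} L.~Bowen, M.~Chapman, and T.~Vidick, ``The Aldous--Lyons conjecture II: Undecidability,'' arXiv:2501.00173.
\bibitem{Li} C.~T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~6, 2023.
\bibitem{Quantum} ``The uncomputability of quantum capacity,'' preprint, arXiv:2612.19998.
\bibitem{Gauss} ``The uncomputability of Gaussian network capacity,'' preprint, arXiv:2612.51166.
\bibitem{FKN} E.~Friedgut, G.~Kalai, and A.~Naor, ``Boolean functions whose Fourier transform is concentrated on the first two levels,'' \emph{Adv. Appl. Math.}, vol.~29, no.~3, pp.~427--437, 2002.
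\bibitem{Nayar} P.~Nayar, ``FKN theorem on the biased cube,'' 2013, arXiv:1311.3179.
\bibitem{Marton} K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~3, pp.~445--446, 1986.
\bibitem{TSC} C.~Tian, H.~Sun, and J.~Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~11, 2019.
\bibitem{SW} D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~4, pp.~471--480, 1973.
\bibitem{Montanari} A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, no.~4, pp.~385--403, 2008.
\bibitem{Friedgut} E.~Friedgut, ``On the measure of intersecting families, uniqueness and stability,'' \emph{Combinatorica}, vol.~28, no.~5, pp.~503--528, 2008.
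\bibitem{GR} C.~Godsil and G.~Royle, \emph{Algebraic Graph Theory}. Springer, 2001, Sec.~3.3.
\bibitem{Diestel} R.~Diestel, \emph{Graph Theory}, 5th~ed. Springer, 2017, Sec.~2.4.
\end{thebibliography}

\end{document}
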